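\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Approximate Mirror Descent without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Learned mirror descent} models the mirror map and its inverse by two networks, which are only approximately inverse to each other. The regret bound of Tan, Mukherjee, Tang and Sch\"onlieb for this method needs a strongly convex objective, and leaves an error floor determined by the inconsistency $\eps$ between the two maps. We remove both restrictions. Averaging the subgradients and the iterates over $J$ time scales gives a regret bound of the same form for every convex objective and every norm, in which the product of the gradient and inconsistency coefficients is $O(1/J)$. Each iteration uses one subgradient and one evaluation of the inexact inverse. For a $G$-Lipschitz objective, a $\sigma$-strongly convex potential and initial Bregman distance at most $R$, the error after $K$ iterations is at most
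\[
\frac{8G\eps}{\sigma\sqrt{\log\big(1+K\eps^2/(\sigma R)\big)}}.
\]
This tends to zero for every fixed $\eps$, and becomes the classical rate as $\eps\to0$. Whenever it improves on the trivial bound, it is optimal up to a universal constant among deterministic methods whose guarantee holds in all norms and dimensions. We also find the optimal inconsistency term for smooth objectives, and prove that under relative smoothness alone a floor of order $\eps^2$ is attainable and unavoidable.
\end{abstract}

\section{Introduction}
Many tasks in imaging and machine learning lead to a problem of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and often nonsmooth, as with total variation or the hinge loss. Mirror descent (MD) \cite{NY83,BT03} adapts to the geometry of \eqref{eq:problem} through a convex potential $\Psi$, and every step requires the inverse of $\nabla\Psi$. Few potentials have an explicit inverse.

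Tan et al.\ proposed in \cite{TMTS23} to learn $\Psi$ as an input-convex neural network \cite{AXK17}, and to train a second network as an approximate inverse of $\nabla\Psi$. Their main theorem bounds the regret of the resulting method for strongly convex $f$. It guarantees convergence only to a neighborhood of the minimum value, and they suggest networks with closed-form conjugates as a route to exact convergence.

The same authors later analyzed accelerated and stochastic variants \cite{TMTS24}. Their accelerated method reaches the minimum at rate $O(1/K)$, provided that $f$ is smooth and that an error term involving the iterates stays bounded. Their bound for stochastic subgradients still has a floor. Schlisselberg et al.\ studied inexact online MD in \cite{SSKM25}. For smooth potentials they found the tight excess regret, which is linear in the horizon when the accuracy is fixed. They also point out that errors do not propagate if the dual iterate is stored, as in dual averaging \cite{Nes09}. This reduces the floor but does not remove it.

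Inexact proximal methods usually obtain convergence by tightening the tolerance along the run, or by imposing a relative one \cite{SLB11,YT21}. A trained network has no tolerance to tighten. The question is therefore whether a backward map of \emph{fixed} accuracy suffices to minimize a nonsmooth function, with a guarantee that holds, like that of MD, in every norm and dimension.

\subsection{Contributions}
We answer this question positively and find the optimal rate. Our main result, Theorem~\ref{thm:main}, is a regret bound for a modified iteration that we call \emph{multiscale MD}. It uses the same maps and the same measure of inconsistency as \cite[Thm.~3.1]{TMTS23}, needs no strong convexity, and has a floor that can be made arbitrarily small. To our knowledge, no earlier bound for nonsmooth problems has this last property. Table~\ref{tab:rates} lists the resulting rates, together with two companion results for smooth problems.

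\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Objective & Earlier guarantee & This work & Lower bound\\
\midrule
$G$-Lipschitz & error floor \cite{TMTS23,TMTS24,SSKM25} & $\dfrac{G\eps}{\sigma\sqrt{\log(1+K\eps^2/(\sigma R))}}$ & matches\\[3ex]
$L$-smooth & conditional $O(1/K)$ \cite{TMTS24} & $\dfrac{LR}{\sigma K^2}+\dfrac{L\eps^2}{\sigma^2K}$ & matches $\eps$ term\\[2.5ex]
Relatively $L$-smooth & floor linear in $\eps$ \cite{TMTS23} & $\dfrac{LR}{K}+\dfrac{L\eps^2}{\sigma}$ & matches $\eps$ term\\
\bottomrule
\end{tabular}
\caption{Error after $K$ iterations, up to universal constants, when $\eps^2\le\sigma R$.}
\label{tab:rates}
\end{table}

The method builds on dual averaging \cite{Nes09}, on the optimistic step of Rakhlin and Sridharan \cite{RS13}, and on the principle that past and future averages of a sequence are close at most time scales. That principle comes from selective prediction, in work of Drucker \cite{Dru13} and of Qiao and Valiant \cite{QV19}. Fishelson et al.\ combine multiscale averaging with strongly convex potentials to obtain calibration in arbitrary norms \cite{FGMS25}, and harmonic weights, which ours resemble, are used for calibration in \cite{FM26}. Similarly slow rates occur in learning with best-response oracles \cite{AADDF23}. In our setting the averaged sequence is unbounded and is produced by an inexact map. The new step is to show that a long optimistic step both damps the inconsistency and cancels the variability of this sequence.

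Section~\ref{sec:background} recalls the bound to be improved. Section~\ref{sec:main} contains the method and the upper bounds. Section~\ref{sec:lower} constructs the mirror maps that give the lower bounds, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Background}\label{sec:background}
Fix a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$. Lipschitz continuity, smoothness and strong convexity refer to this norm. We assume that $f$ has a minimizer $x^*$, and $\log$ denotes the natural logarithm.

\begin{definition}[Approximate Mirror Maps]
A \textbf{mirror potential} is a $C^1$ function $\Psi:\R^n\to\R$ that is $\sigma$-strongly convex for some $\sigma>0$. A \textbf{backward map} is any map $Q:(\R^n)^*\to\R^n$. Its \textbf{residual} at $y$ is $\nabla\Psi(Q(y))-y$. It has \textbf{inconsistency at most $\eps$} if all its residuals have dual norm at most $\eps$.
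\end{definition}

No continuity or monotonicity is asked of $Q$. Our upper bounds use the residuals only at the points actually queried.

Let $B(u,x)=\Psi(u)-\Psi(x)-\ip{\nabla\Psi(x)}{u-x}$ be the Bregman distance. The approximate MD iteration of \cite{TMTS23} is
\begin{equation}\label{eq:lmd}
\tilde x_{k+1}=Q\big(\nabla\Psi(\tilde x_k)-t_kg_k\big),\qquad g_k\in\partial f(\tilde x_k).
\end{equation}

\begin{theorem}[{\cite[Thm.~3.1]{TMTS23}}]\label{thm:old}
Let $f$ be $\mu$-strongly convex with $\mu>0$, and let $e_k$ be the residual in step $k$ of \eqref{eq:lmd}. Then
\[
\sum_{k=1}^Kt_k\big(f(\tilde x_k)-f(x^*)\big)\le B(x^*,\tilde x_1)+\sum_{k=1}^K\left[\frac{t_k^2}{\sigma}\|g_k\|_*^2+\Big(\frac1{2t_k\mu}+\frac1\sigma\Big)\|e_k\|_*^2\right].
\]
\end{theorem}

If $\|g_k\|_*=G$ and $\|e_k\|_*=\eps$, the $k$th bracket is at least $2t_kG\eps/\sigma$. Hence no step-size schedule makes the averaged bound vanish.

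A simple example shows that the iteration itself has to change. On the line, let $\Psi(x)=\sigma x^2/2$, and let $Q(y)$ be a point of $(2\eps/\sigma)\mathbb Z$ nearest to $y/\sigma$. The inconsistency is at most $\eps$. For $f(x)=G|x-\eps/\sigma|+\frac\mu2(x-\eps/\sigma)^2$ with $\mu\ge0$, every output of $Q$ has error at least $G\eps/\sigma$. So any method whose iterates are outputs of $Q$ has a floor. This includes \eqref{eq:lmd} and dual averaging.

We use the standard duality between strong convexity and smoothness \cite{KST12}. The conjugate $\Psi^*$ is finite and differentiable, $\nabla\Psi^*=(\nabla\Psi)^{-1}$, and
\begin{equation}\label{eq:dualsmooth}
\Psi^*(y')\le\Psi^*(y)+\ip{y'-y}{\nabla\Psi^*(y)}+\frac1{2\sigma}\|y'-y\|_*^2 .
\end{equation}
The Fenchel coupling \cite{MS16} is
\[
D(x,y)=\Psi(x)+\Psi^*(y)-\ip yx=B(x,\nabla\Psi^*(y)).
\]
It is nonnegative and convex in each argument. We collect its elementary properties.

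\begin{lemma}\label{lem:D}
For all $x,u\in\R^n$ and $y,y'\in(\R^n)^*$,
\begin{gather}
\frac\sigma2\|x-\nabla\Psi^*(y)\|^2\le D(x,y)\le\frac1{2\sigma}\|\nabla\Psi(x)-y\|_*^2,\label{eq:Da}\\
D(x,y')\le2D(x,y)+\frac1\sigma\|y'-y\|_*^2,\label{eq:Db}\\
\ip{y-y'}{x-u}=D(u,y)-D(u,y')+D(x,y')-D(x,y).\label{eq:Dc}
\end{gather}
\end{lemma}
\begin{proof}
The lower bound in \eqref{eq:Da} is strong convexity. By \eqref{eq:dualsmooth},
\[
D(x,y')\le D(x,y)+\ip{y'-y}{\nabla\Psi^*(y)-x}+\frac1{2\sigma}\|y'-y\|_*^2 .
\]
At $y=\nabla\Psi(x)$ the first two terms on the right vanish, which gives the upper bound in \eqref{eq:Da}. For general $y$, Young's inequality and the lower bound in \eqref{eq:Da} show that the inner product is at most $\frac1{2\sigma}\|y'-y\|_*^2+D(x,y)$. This gives \eqref{eq:Db}. Expanding the definition of $D$ gives \eqref{eq:Dc}.
\end{proof}

\section{Main Results}\label{sec:main}
We first define multiscale MD and prove its regret bound. We then derive convergence rates, and finally turn to smooth objectives.

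Fix an integer $J\ge1$ and put $M=2^J$. With window lengths $\mathcal M=\{1,2,4,\dots,M/2\}$, define
\[
h_i=\frac1J\sum_{m\in\mathcal M,\ m\ge i}\frac1m,\qquad i\ge1 .
\]
These weights are the mean of $J$ uniform distributions. They sum to one and vanish for $i>M/2$.

Given a starting point $x_0$, set $y_0=\nabla\Psi(x_0)$, and set $x_k=x_0$ and $v_k=0$ for $k\le0$. For $k=1,2,\dots$, \emph{multiscale MD} computes
\begin{equation}\label{eq:mmd}
\begin{aligned}
z_k&=\sum_{i\ge1}h_ix_{k-i}, &\qquad v_k&=t_kg_k,\quad g_k\in\partial f(z_k),\\
s_k&=\sum_{i\ge1}h_iv_{k+1-i}, & y_k&=y_{k-1}-s_k,\\
w_k&=y_{k-1}-JMs_k, & x_k&=Q(w_k).
\end{aligned}
\end{equation}
The objective is evaluated at the averages $z_k$. The stored dual iterate moves by $s_k$, whereas the backward map is queried after a step $JM$ times as long. For $J=1$ this is optimistic dual averaging. With running sums, the averaging takes $O(Jn)$ operations per iteration and $O(Mn)$ memory.

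\begin{theorem}[Regret Bound for Multiscale MD]\label{thm:main}
Let $f$ be convex, let $\Psi$ be a mirror potential with parameter $\sigma$, and let $Q$ be any backward map. Run \eqref{eq:mmd} with any step-sizes $t_k>0$, and let $e_k=\nabla\Psi(x_k)-w_k$. For every $K\ge1$ and $u\in\R^n$,
\begin{equation}\label{eq:main}
\begin{split}
\sum_{k=1}^Kt_k\big(f(z_k)-f(u)\big)&\le\sum_{k=1}^Kt_k\ip{g_k}{z_k-u}\\
&\le B(u,x_0)+\sum_{k=1}^K\left[\frac{5M}{\sigma}\,t_k^2\|g_k\|_*^2+\frac1{2\sigma JM}\|e_k\|_*^2\right].
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is convexity. For the second, we extend the sequences to all integers. For $k\le0$, put $s_k=0$ and $y_k=w_k=y_0$. For $k>K$, redefine $v_k=0$, compute $s_k,y_k,w_k$ by \eqref{eq:mmd}, and put $x_k=\nabla\Psi^*(w_k)$. Nothing with index $1,\dots,K$ changes.

For $k\le0$, and again for $k\ge K+M$, we have $s_k=0$ and $x_k=\nabla\Psi^*(y_{k-1})$ is constant. Hence the sums over $k\in\mathbb Z$ below have finitely many nonzero terms. Write
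\[
V=\sum_k\|v_k\|_*^2,\qquad S=\sum_kD(x_k,y_{k-1}),\qquad \Delta=\sum_kD(x_k,w_k)=\sum_{k=1}^KD(x_k,w_k).
\]
Let $P_k^m=\frac1m\sum_{i=1}^mx_{k-i}$, so that $z_k=\frac1J\sum_{m\in\mathcal M}P_k^m$. We will compare $z_k$ with the corresponding average of \emph{future} points,
\[
z_k^+=\frac1J\sum_{m\in\mathcal M}P_{k+m}^m=\sum_{i\ge1}h_ix_{k+i-1}.
\]

\emph{Step 1: the future averages have small regret.} Shifting the summation index gives
\[
\sum_k\ip{v_k}{z_k^+-u}=\sum_k\sum_{i\ge1}h_i\ip{v_{k+1-i}}{x_k-u}=\sum_k\ip{s_k}{x_k-u}.
\]
Since $y_{k-1}-w_k=JMs_k$, identity \eqref{eq:Dc} gives
\[
\ip{s_k}{x_k-u}=\frac{D(u,y_{k-1})-D(u,w_k)}{JM}+\frac{D(x_k,w_k)-D(x_k,y_{k-1})}{JM}.
\]
We have $y_k=(1-\frac1{JM})y_{k-1}+\frac1{JM}w_k$. By convexity of $D(u,\cdot)$, the first fraction is at most $D(u,y_{k-1})-D(u,y_k)$. Summing over $k\ge1$ and using $D(u,y_0)=B(u,x_0)$, we obtain
\begin{equation}\label{eq:step1}
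\sum_k\ip{v_k}{z_k^+-u}\le B(u,x_0)+\frac{\Delta-S}{JM}.
\end{equation}

\emph{Step 2: past and future averages are close.} Define the Jensen gaps
\[
\gamma_k^m=\frac1m\sum_{i=1}^m\Psi(x_{k-i})-\Psi(P_k^m),\qquad\Gamma_m=\sum_k\gamma_k^m .
\]
The point $P_{k+m}^{2m}$ is the midpoint of $P_k^m$ and $P_{k+m}^m$. Strong convexity therefore gives
\[
\gamma_{k+m}^{2m}-\frac{\gamma_k^m+\gamma_{k+m}^m}2=\frac{\Psi(P_k^m)+\Psi(P_{k+m}^m)}2-\Psi(P_{k+m}^{2m})\ge\frac\sigma8\|P_k^m-P_{k+m}^m\|^2 .
\]
The left side sums over $k$ to $\Gamma_{2m}-\Gamma_m$. These differences telescope over $m\in\mathcal M$, and $\Gamma_1=0$. By convexity of the squared norm,
\begin{equation}\label{eq:step2}
\sum_k\|z_k-z_k^+\|^2\le\frac1J\sum_{m\in\mathcal M}\sum_k\|P_k^m-P_{k+m}^m\|^2\le\frac{8\,\Gamma_M}{\sigma J}.
\end{equation}

\emph{Step 3: the largest Jensen gap is controlled by $S$.} A Jensen gap is unchanged when an affine function is added to $\Psi$. Hence
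\begin{align*}
\gamma_k^M&=\frac1M\sum_{i=1}^MD(x_{k-i},y_{k-2})-D(P_k^M,y_{k-2})\\
&\le\frac1M\sum_{i=1}^M\Big[2D(x_{k-i},y_{k-i-1})+\frac1\sigma\|y_{k-2}-y_{k-i-1}\|_*^2\Big] &&\text{[by \eqref{eq:Db} and $D\ge0$]}.
\end{align*}
The vector $y_{k-i-1}-y_{k-2}$ is a sum of $i-1$ consecutive terms $s_j$. Applying convexity of $\|\cdot\|_*^2$ twice,
\[
\sum_k\|y_{k-2}-y_{k-i-1}\|_*^2\le(i-1)^2\sum_k\|s_k\|_*^2\le(i-1)^2V .
\]
Since $\frac1M\sum_{i=1}^M(i-1)^2\le M^2/3$, it follows that
\begin{equation}\label{eq:step3}
\Gamma_M\le2S+\frac{M^2}{3\sigma}V .
\end{equation}

\emph{Step 4: cancellation.} We now have
\begin{align*}
\sum_k\ip{v_k}{z_k-z_k^+}&\le\frac{4M}\sigma V+\frac\sigma{16M}\sum_k\|z_k-z_k^+\|^2&&\text{[Young's inequality]}\\
&\le\frac{4M}\sigma V+\frac{\Gamma_M}{2JM}&&\text{[by \eqref{eq:step2}]}\\
&\le\Big(4+\frac1{6J}\Big)\frac M\sigma V+\frac S{JM}&&\text{[by \eqref{eq:step3}]}.
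\end{align*}
Adding \eqref{eq:step1} cancels $S$ and leaves
\begin{equation}\label{eq:gapform}
\sum_{k=1}^K\ip{v_k}{z_k-u}\le B(u,x_0)+\frac{5M}\sigma V+\frac\Delta{JM}.
\end{equation}
Finally, $\Delta\le\frac1{2\sigma}\sum_{k=1}^K\|e_k\|_*^2$ by \eqref{eq:Da}.
\end{proof}

\begin{remark}
The bound \eqref{eq:main} contains neither $\mu$ nor $t_k^{-1}$. Moreover, the product of its two coefficients is $5/(2\sigma^2J)$, whereas in Theorem~\ref{thm:old} the product exceeds $1/\sigma^2$. This product determines the floor. If $\|g_k\|_*\le G$ and $\|e_k\|_*\le\eps$, a suitable constant step-size gives a limiting average error of at most $\sqrt{10/J}\,G\eps/\sigma$, and $J$ is ours to choose.
\end{remark}

\begin{remark}
The proof treats the $v_k$ as arbitrary vectors. The objective may therefore change adversarially with $k$, and $t_k$ may depend on $g_k$. Also, \eqref{eq:gapform} does not use differentiability of $\Psi$. It holds for any proper, lower semicontinuous, $\sigma$-strongly convex $\Psi$ if $y_0\in\partial\Psi(x_0)$, all $x_k$ lie in the domain of $\Psi$, and $B(u,x_0)$ is read as $D(u,y_0)$. The quantity $D(x_k,w_k)$ is the suboptimality of $x_k$ in the minimization of $\Psi-\ip{w_k}{\cdot}$. This covers constraints and networks with nonsmooth activations.
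\end{remark}

\subsection{Convergence to the Minimum}
Letting the number of scales grow with the horizon removes the floor. The second part of the next result needs no problem constants, and includes the strongly convex objectives of Theorem~\ref{thm:old}.

\begin{corollary}[Convergence at Fixed Inconsistency]\label{cor:rate}
Let $Q$ have inconsistency at most $\eps>0$, and let $B(x^*,x_0)\le R$ with $R>0$.
\begin{enumerate}
\item[(i)] Suppose that $f$ is convex and $G$-Lipschitz. Put $q=K\eps^2/(\sigma R)$, and choose
\[
J=\Big\lceil\tfrac12\log_2(1+q)\Big\rceil,\qquad t_k=t=\frac1G\Big(\frac{\sigma R}{5MK}+\frac{\eps^2}{10JM^2}\Big)^{1/2}.
\]
Then $\bar z=\frac1K\sum_{k=1}^Kz_k$ satisfies
\[
f(\bar z)-f(x^*)\le\frac1K\sum_{k=1}^K\big(f(z_k)-f(x^*)\big)\le\frac{8G\eps}{\sigma\sqrt{\log(1+q)}}.
\]
\item[(ii)] Suppose only that $f$ is convex. For a horizon $K\ge2$, choose $J=\lceil\frac12\log_2K\rceil$ and $t_k=1/(M\sqrt J\,\|g_k\|_*)$, stopping if $g_k=0$. Then $\min_{k\le K}f(z_k)-f(x^*)=O(1/\sqrt{\log K})$ as $K\to\infty$.
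\end{enumerate}
\end{corollary}

\begin{proof}
(i) Dividing \eqref{eq:main} by $tK$ bounds the average error by
\[
\frac1t\Big(\frac RK+\frac{\eps^2}{2\sigma JM}\Big)+\frac{5MG^2}\sigma\,t=\frac{G\eps}\sigma\Big(\frac{20M}q+\frac{10}J\Big)^{1/2}.
\]
We have $M\le2\sqrt{1+q}$ and $\log(1+q)\le q/\sqrt{1+q}$, so $20M/q\le40/\log(1+q)$. Also $10/J\le14/\log(1+q)$. The claim follows from $\sqrt{54}<8$.

(ii) We use the standard argument for normalized steps \cite[Sec.~3.2]{Nes04}. If some $g_k=0$, then $z_k$ is optimal. Otherwise, \eqref{eq:main} gives an index $k\le K$ with
\[
\frac{\ip{g_k}{z_k-x^*}}{\|g_k\|_*}\le r_K:=\frac{RM\sqrt J}K+\frac{10+\eps^2}{2\sigma\sqrt J}=O\big(1/\sqrt{\log K}\big).
\]
Take a unit vector $\xi$ with $\ip{g_k}\xi=\|g_k\|_*$. Then $\ip{g_k}{x^*+r_K\xi-z_k}\ge0$, and so $f(z_k)\le f(x^*+r_K\xi)$. A finite convex function is Lipschitz near $x^*$, which completes the proof.
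\end{proof}

As $\eps\to0$, the bound in (i) tends to $8G\sqrt{R/(\sigma K)}$, which is the rate of exact MD up to a constant factor \cite{BT03}.

\subsection{Smoothness and Relative Smoothness Assumptions}
For smooth objectives, storing the dual iterate makes the error term quadratic in $\eps$. The two proofs below are short adaptations of those of Tseng \cite{Tse08} and of Lu et al.\ \cite{LFN18}. Accelerated bounds of a similar shape are known when the subproblem error is measured by a variational inequality over the feasible set \cite{LZ16,Sto21}. We include these results because Section~\ref{sec:lower} shows that their inconsistency terms are optimal.

\begin{theorem}[Smooth Objectives]\label{thm:smooth}
Let $f$ be convex with $L$-Lipschitz gradient, and let $Q$ have inconsistency at most $\eps$. Put $a_k=\sigma k/(4L)$ and $\theta_k=2/(k+1)$. From $z_0=x_0$ and $y_0=\nabla\Psi(x_0)$, iterate
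\begin{align*}
p_k&=(1-\theta_k)z_{k-1}+\theta_kx_{k-1},& y_k&=y_{k-1}-a_k\nabla f(p_k),\\
x_k&=Q(y_k),& z_k&=(1-\theta_k)z_{k-1}+\theta_kx_k .
\end{align*}
Then for every $u$ and $K\ge1$,
\[
f(z_K)-f(u)\le\frac{8LB(u,x_0)}{\sigma K(K+1)}+\frac{8L\eps^2}{\sigma^2(K+1)}.
\]
\end{theorem}

\begin{proof}
Let $A_k=\sum_{i=1}^ka_i=\sigma k(k+1)/(8L)$ and $F_k=A_k(f(z_k)-f(u))$. Then $\theta_k=a_k/A_k$ and $LA_k\theta_k^2/2\le\sigma/4$. Since $z_k-p_k=\theta_k(x_k-x_{k-1})$, smoothness and convexity at $p_k$ give
\[
F_k-F_{k-1}\le a_k\ip{\nabla f(p_k)}{x_k-u}+\frac\sigma4\|x_k-x_{k-1}\|^2 .
\]
By \eqref{eq:Dc}, the first term equals $D(u,y_{k-1})-D(u,y_k)+D(x_k,y_k)-D(x_k,y_{k-1})$. By the triangle inequality through $\nabla\Psi^*(y_{k-1})$ and \eqref{eq:Da}, the second is at most $D(x_k,y_{k-1})+D(x_{k-1},y_{k-1})$. As $D(x_j,y_j)\le\eps^2/(2\sigma)$ for all $j$,
\[
F_k-F_{k-1}\le D(u,y_{k-1})-D(u,y_k)+\eps^2/\sigma .
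\]
Sum over $k=1,\dots,K$ and divide by $A_K$.
\end{proof}

Unlike \cite[Thm.~1]{TMTS24}, this needs no boundedness hypothesis involving the iterates. The next result replaces the trajectory-dependent error term of \cite[Thm.~3.6]{TMTS23}, which is of first order in the residuals, by an explicit term of second order. We write $B_f$ for the Bregman distance of $f$.

\begin{theorem}[Relatively Smooth Objectives]\label{thm:relative}
Let $f$ be differentiable with $\mu B\le B_f\le LB$, where $0\le\mu\le L$ and $L>0$. Let $Q$ have inconsistency at most $\eps$. From $y_0=\nabla\Psi(x_0)$, iterate
\[
y_{k+1}=y_k-\frac1{2L}\Big(\nabla f(x_k)-\mu\big(\nabla\Psi(x_k)-y_k\big)\Big),\qquad x_{k+1}=Q(y_{k+1}).
\]
With $\lambda=2L/(2L-\mu)\ge1$, we have for every $u$ and $K\ge1$,
\[
\min_{1\le k\le K}f(x_k)-f(u)\le\frac{(2L-\mu)B(u,x_0)}{1+\lambda+\dots+\lambda^{K-1}}+\frac{2L\eps^2}\sigma .
\]
\end{theorem}

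\begin{proof}
The bounds on $B_f$ give
\[
f(x_{k+1})-f(u)\le\ip{\nabla f(x_k)}{x_{k+1}-u}+LB(x_{k+1},x_k)-\mu B(u,x_k).
\]
Substitute $\nabla f(x_k)=2L(y_k-y_{k+1})+\mu(\nabla\Psi(x_k)-y_k)$, and apply \eqref{eq:Dc} to both parts. The right side becomes
\begin{multline*}
(2L-\mu)D(u,y_k)-2LD(u,y_{k+1})\\
+2LD(x_{k+1},y_{k+1})+(L-\mu)B(x_{k+1},x_k)-(2L-\mu)D(x_{k+1},y_k).
\end{multline*}
By \eqref{eq:Db}, $B(x_{k+1},x_k)=D(x_{k+1},\nabla\Psi(x_k))\le2D(x_{k+1},y_k)+\eps^2/\sigma$. Together with \eqref{eq:Da}, this bounds the second line by $2L\eps^2/\sigma$. After multiplication by $\lambda^k$, the first line telescopes over $k=0,\dots,K-1$ to at most $(2L-\mu)B(u,x_0)$.
\end{proof}

\section{Mirror Maps With Worst-Case Inverses}\label{sec:lower}
We now show that the dependence on the inconsistency in Section~\ref{sec:main} cannot be improved. In this section, subscripts on $x$, $y$ and $\xi$ denote coordinates.

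An \emph{instance} on $\R^n$ consists of a norm, a mirror potential with parameter $\sigma$, a backward map with inconsistency at most $\eps$, and a convex $f$ with a subgradient selection $g$ and a minimizer satisfying $B(x^*,0)\le R$. A \emph{method with budget $K$} is a deterministic procedure that makes at most $3K$ adaptive calls in total to the oracles
\[
x\mapsto(f(x),g(x)),\qquad x\mapsto(\Psi(x),\nabla\Psi(x)),\qquad y\mapsto Q(y),
\]
and then returns a point $\hat x$. It knows $n$ and the numerical parameters, and learns about the instance only through these calls. Its queries and its output are otherwise unrestricted. Each method of Corollary~\ref{cor:rate}(i) and Theorems~\ref{thm:smooth} and~\ref{thm:relative} is of this kind.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $K\ge1$, $n=6K+2$ and $\sigma,\eps,R,G,L>0$. Put $q=K\eps^2/(\sigma R)$ and
\[
\eta=G\min\left\{\sqrt{\frac R\sigma},\ \frac\eps{\sigma\sqrt{\log(1+q)}}\right\},\qquad R_\eps=\min\Big\{R,\frac{\eps^2}\sigma\Big\}.
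\]
For every method with budget $K$, each of the following holds on some instance on $\R^n$:
\begin{enumerate}
\item[(i)] $f$ is $G$-Lipschitz, and $f(\hat x)-f(x^*)\ge\eta/220$;
\item[(ii)] $\nabla f$ is $L$-Lipschitz, and $f(\hat x)-f(x^*)\ge LR_\eps/(256\sigma K)$;
\item[(iii)] $B_f=LB$, and $f(\hat x)-f(x^*)\ge LR_\eps/2100$.
\end{enumerate}
\end{theorem}

For a Lipschitz objective, the starting point has error at most $G\sqrt{2R/\sigma}$. Together with Corollary~\ref{cor:rate}(i), this shows that \emph{the minimax error lies between $\eta/220$ and $8\eta$} for all values of the parameters.

\subsection{Chain Potentials}
Let $b_1,\dots,b_n$ be the standard basis, and let $E_k=\operatorname{span}(b_1,\dots,b_k)$, with $E_0=\{0\}$. We call a map a \emph{chain} if it sends $E_k$ into $E_{k+1}$ for all $k<n$. The first lemma is the classical resisting-oracle argument \cite{NY83,CDHS20}, applied to three oracles at once.

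\begin{lemma}\label{lem:rotate}
Let $n=6K+2$, and consider an instance in which $g$, $\nabla\Psi$ and $Q$ are chains. Every method with budget $K$ has error at least $\inf\{f(x):x_n=0\}-f(x^*)$ on some orthogonal transform of this instance.
\end{lemma}

\begin{proof}
For an orthogonal matrix $U$, the transformed instance consists of $\|U^\top x\|$, $\Psi(U^\top x)$, $UQ(U^\top y)$, $f(U^\top x)$ and $Ug(U^\top x)$. It has the same parameters.

We choose the columns of $U$ during the run. Before call $i$, the first $2i-2$ columns are fixed. Choose column $2i-1$ so that the query lies in the span of the first $2i-1$ columns, and choose column $2i$ as any further orthonormal vector. The image of the query under $U^\top$ is now determined and lies in $E_{2i-1}$. By the chain property, the answer depends only on the first $2i$ columns, so it is valid for every completion of $U$.

After at most $3K$ calls, choose one more column so that $\hat x$ lies in the span of the chosen columns. At most $n-1$ columns are then fixed, and any completion has $(U^\top\hat x)_n=0$.
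\end{proof}

The inverse of a chain need not be a chain. The next lemma produces an \emph{approximate} inverse that is one, by cutting a single link of the potential.

\begin{lemma}\label{lem:chain}
Let $W\in C^2(\R^2)$ be nonnegative with $W(0,0)=0$, and put
\[
H(x)=x_1^2+\sum_{i=1}^{n-1}W(x_i,x_{i+1}).
\]
Suppose that $\nabla^2H(x)[\xi,\xi]\ge2\|\xi\|^2$ for all $x\in[-2,2]^n$ and $\xi\in\R^n$. Let $\tau:\R\to[-2,2]$ be a $C^2$ function with $\tau(a)=a$ on $[-1,1]$, $0\le\tau'\le1$ and $\tau''$ bounded, applied to vectors coordinate-wise. Define
\begin{equation}\label{eq:hardpsi}
\Psi(x)=H(\tau(x))+\kappa\sum_{i=1}^n\phi(x_i),\qquad\phi(a)=\max\{|a|-\tfrac12,0\}^3 .
\end{equation}
For all sufficiently large $\kappa$, the function $\Psi$ is a mirror potential with parameter $1$, $B(\cdot,0)=\Psi$, and $\nabla\Psi$ is a chain. Moreover, there is a backward map $Q$ that is a chain and has inconsistency at most
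\[
\eps_0=\max_{i<n,\ |a|\le1}\big\|\partial_1W(a,0)\,b_i+\partial_2W(a,0)\,b_{i+1}\big\|_* .
\]
\end{lemma}

\begin{proof}
The origin minimizes $W$, so $\nabla W(0,0)=0$. Hence $\nabla\Psi$ is a chain, $\nabla\Psi(0)=0$ and $B(\cdot,0)=\Psi$. For $|a|\ge1$ we have
\begin{equation}\label{eq:phi}
\phi''(a)\ge3,\qquad|\phi'(a)|\ge\tfrac34,\qquad\phi(a)\ge|a|/8 .
\end{equation}
The constants $C_1,C_2,C_3$ below do not depend on $x$, $y$, $\xi$ or $\kappa$.

Fix $x$ and $\xi$, and put $I=\{i:|x_i|>1\}$ and $\xi'_i=\tau'(x_i)\xi_i$. Since $\tau''(x_i)=0$ for $i\notin I$,
\begin{align*}
\nabla^2\Psi(x)[\xi,\xi]&=\nabla^2H(\tau(x))[\xi',\xi']+\sum_i\big(\partial_iH(\tau(x))\tau''(x_i)+\kappa\phi''(x_i)\big)\xi_i^2\\
&\ge2\|\xi'\|^2+(3\kappa-C_1)\sum_{i\in I}\xi_i^2 .
\end{align*}
The vector $\xi-\xi'$ is supported on $I$, and $|\xi_i-\xi_i'|\le|\xi_i|$. Hence $\|\xi\|^2\le2\|\xi'\|^2+C_2\sum_{i\in I}\xi_i^2$. So $\Psi$ is $1$-strongly convex once $3\kappa\ge C_1+C_2$.

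Given $y$, let $k\ge1$ be the least index with $y\in E_{k-1}$. If $k\ge n$, put $Q(y)=\nabla\Psi^*(y)$. Otherwise, let $Q(y)$ be a minimizer over $x\in E_k$ of
\[
\Psi(x)-W(\tau(x_k),0)-\ip yx .
\]
A minimizer exists because the middle term is bounded. By construction, $Q$ is a chain.

It remains to bound the residual when $k<n$. Let $x=Q(y)$. Since $y_k=0$, stationarity in coordinate $k$ gives
\[
\kappa|\phi'(x_k)|=\tau'(x_k)\,\big|\partial_kH(\tau(x))-\partial_1W(\tau(x_k),0)\big|\le C_3 .
\]
If $3\kappa>4C_3$, then \eqref{eq:phi} forces $|x_k|<1$. Stationarity now reads $\partial_i\Psi(x)=y_i$ for $i<k$, and $\partial_k\Psi(x)=\partial_1W(x_k,0)$. Direct differentiation gives $\partial_{k+1}\Psi(x)=\partial_2W(x_k,0)$, and $\partial_i\Psi(x)=0$ for $i>k+1$. The residual is therefore $\partial_1W(x_k,0)\,b_k+\partial_2W(x_k,0)\,b_{k+1}$.
\end{proof}

We next choose the link so that a chain of length $e^d$ costs only a bounded Bregman distance, while cutting it costs only $O(\sqrt d)$ in inconsistency. The function $\chi$ below is, up to an additive constant, the hyperbolic entropy of Ghai et al.\ \cite{GHS20}. Let $\bar u=(\frac12,\dots,\frac12)$.

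\begin{lemma}\label{lem:link}
For $d\ge1$, let $\rho(p)=\sqrt{p^2+e^{-2d}}$ and $\chi(p)=\int_0^p\arsinh(e^ds)\,ds$. Define
\begin{gather*}
W(a,b)=50\chi(a-b)+d(a-b)^2+(a+b)^2\rho(a-b),\\
\|\xi\|=\max\Big\{\|\xi\|_\infty,\ \sqrt d\,\max_{i<n}|\xi_i-\xi_{i+1}|\Big\}.
\end{gather*}
Then Lemma~\ref{lem:chain} applies, with $\eps_0\le110\sqrt d$ and $\Psi(\bar u)\le1+ne^{-d}$.
\end{lemma}

\begin{proof}
The function $W$ is smooth, nonnegative and zero at the origin. Use the variables $p=a-b$ and $m=a+b$, so that $|m|\le4$ on $[-2,2]^2$. We have $\chi''=1/\rho$, $|\rho'|\le1$ and $\rho''\ge0$. The second derivative of $W$ in a direction $(\dot p,\dot m)$ is
\[
\frac{50\dot p^2}\rho+2\rho\dot m^2+4m\rho'\dot m\dot p+m^2\rho''\dot p^2+2d\dot p^2\ \ge\ (20-16)|\dot m\dot p|+2d\dot p^2,
\]
by the arithmetic-geometric mean inequality for the first two terms. On link $i$ we have $\dot m\dot p=\xi_i^2-\xi_{i+1}^2$. Therefore
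\[
\nabla^2H(x)[\xi,\xi]\ge2\Big(\xi_1^2+\sum_{i<n}|\xi_i^2-\xi_{i+1}^2|\Big)+2d\sum_{i<n}(\xi_i-\xi_{i+1})^2\ge2\|\xi\|^2,
\]
because the first bracket is at least $\xi_j^2$ for every $j$.

The vector in the definition of $\eps_0$ equals
\[
\big(50\arsinh(e^da)+2da+a^2\rho'(a)\big)(b_i-b_{i+1})+2a\rho(a)(b_i+b_{i+1}).
\]
Since $\arsinh(e^d)\le d+1\le2d$, the two coefficients have modulus at most $103d$ and $3$ for $|a|\le1$. Also $\|b_i-b_{i+1}\|_*\le1/\sqrt d$ and $\|b_i\|_*\le1$. Hence $\eps_0\le103\sqrt d+6\le110\sqrt d$. Finally, $\Psi(\bar u)=H(\bar u)=\frac14+(n-1)e^{-d}$.
\end{proof}

\subsection{Hard Objectives}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $8\le n\le8K$. In each case we build chains $g,\nabla\Psi,Q$ with strong convexity parameter $1$ and inconsistency at most $\eps_0$. For a suitable $r>0$, we then replace $\Psi$ and $Q$ by
\[
x\mapsto\sigma r^2\Psi(x/r),\qquad y\mapsto rQ\big(y/(\sigma r)\big),
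\]
and $f$ by a multiple of $f(\cdot/r)$. The maps remain chains. The rescaled instance has parameter $\sigma$, inconsistency at most $\sigma r\eps_0$, and initial Bregman distance $\sigma r^2\Psi(x^*)$, where $x^*$ is the unscaled minimizer. By Lemma~\ref{lem:rotate}, it suffices to bound the error from below on $\{x_n=0\}$.

\emph{(i) Lipschitz objectives.} Let $f(x)=\|x-\bar u\|_\infty$. Let $g(x)=\operatorname{sign}(x_i-\frac12)\,b_i$, where $i$ is the least index attaining the maximum. Then $g$ is a chain, $x^*=\bar u$, and $f(x)\ge\frac12$ when $x_n=0$. In any norm dominating $\|\cdot\|_\infty$, the objective $Grf(\cdot/r)$ is $G$-Lipschitz, and its error on $\{x_n=0\}$ is at least $Gr/2$.

If $q\ge2$, use Lemma~\ref{lem:link} with $d=\log(1+q)\ge1$, and take $r=\eta/(110G)$. The inconsistency is at most $110\sigma r\sqrt d\le\eps$. Since $ne^{-d}\le8K/q=8\sigma R/\eps^2$,
\[
\sigma r^2\Psi(\bar u)\le\sigma r^2+8R\,\frac{\sigma^2r^2}{\eps^2}\le\frac{9R}{110^2}\le R .
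\]
The error is at least $Gr/2=\eta/220$.

If $q<2$, use the Euclidean norm, $\Psi=\frac12\|\cdot\|_2^2$, the identity as $Q$, and $r=\sqrt{R/(\sigma K)}$. Then $\sigma r^2\Psi(\bar u)=Rn/(8K)\le R$. As $\log(1+q)\ge q/2$ on $[0,2]$, we have $\eta\le\sqrt2\,Gr$. The error is thus at least $\eta/(2\sqrt2)$.

\emph{(ii) Smooth objectives.} This part parallels the lower bound for Frank--Wolfe methods \cite{Jag13}. Take $W(a,b)=(a-b)^2$, and define the norm by $\|\xi\|^2=H(\xi)$. Lemma~\ref{lem:chain} applies, with $\eps_0\le2$ and $\Psi(\bar u)=\frac14$. Let
\[
f(x)=\tfrac12\|x-\bar u\|^2=\tfrac12\big(\tfrac12-x_1\big)^2+\tfrac12\sum_{i<n}(x_i-x_{i+1})^2 .
\]
Its gradient is a $1$-Lipschitz chain. If $x_n=0$, the $n$ numbers being squared sum to $\frac12$, so $f(x)\ge1/(8n)\ge1/(64K)$. Rescale with $\sigma r^2=R_\eps/4$, using the objective $Lr^2f(\cdot/r)$. Then $2\sigma r\le\eps$ and $\sigma r^2/4\le R$, and the error is at least $LR_\eps/(256\sigma K)$.

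\emph{(iii) Relatively smooth objectives.} Use Lemma~\ref{lem:link} with $d=4\log n\ge8$, and take $\kappa\ge200d$ in \eqref{eq:hardpsi}. Let $f(x)=\Psi(x)-25d\,x_1$. Then $B_f=B$, and $\nabla f$ is a chain. By $H\ge0$ and \eqref{eq:phi}, we have $f(x)\ge0$ unless $0<x_1<1$. On the other hand, $f(\bar u)\le2-25d/2<0$. It follows that $0<x_1^*<1$ and $\Psi(x^*)\le25d$.

The conjugate of $\chi$ is $\chi^*(\theta)=e^{-d}(\cosh\theta-1)$. Taking $\theta=d/2$ in the Fenchel--Young inequality gives $\chi(p)\ge dp/2-e^{-d/2}$ for all $p$. If $x_n=0$ and $0<x_1<1$, then
\[
\Psi(x)\ge50\sum_{i<n}\chi\big(\tau(x_i)-\tau(x_{i+1})\big)\ge25d\,x_1-50ne^{-d/2}\ge25d\,x_1-50 .
\]
So $f\ge-50$ on $\{x_n=0\}$, and the error there is at least $25d/2-52\ge6d$. Rescale with $\sigma r^2d=R_\eps/110^2$, using the objective $L\sigma r^2f(\cdot/r)$. Then $110\sigma r\sqrt d\le\eps$ and $25\sigma r^2d\le R$. The error is at least $6LR_\eps/110^2\ge LR_\eps/2100$.
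\end{proof}

\begin{remark}
The coefficients in Theorem~\ref{thm:main} are optimal up to a constant for every $J$. Suppose that a deterministic method, making at most three calls per iteration, satisfies \eqref{eq:main} on all instances with coefficients $\alpha/\sigma$ and $\beta/\sigma$, where $\alpha,\beta>0$. With the best constant step-size, its error on Lipschitz problems is at most $2(G\eps/\sigma)\sqrt{\alpha/q+\alpha\beta}$. Take $q=1/\beta$, with $K$ so large that the second term attains the minimum in $\eta$. Part (i) then gives $\alpha\beta\ge c/\log(1+1/\beta)$ for a universal $c>0$. For $\beta=1/(2JM)$, this forces $\alpha$ to be at least a constant multiple of $M$.
\end{remark}

\begin{remark}
Part (iii) is consistent with Corollary~\ref{cor:rate}(ii). Multiscale MD approaches the minimum of each fixed problem. Under relative smoothness alone, no method does so at a rate that is uniform over problems and dimensions, even when $\mu=L$.
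\end{remark}

\section{Discussion and Conclusions}\label{sec:discussion}
We have shown that mirror descent can reach the minimum without a closed-form conjugate, and without improving the backward map along the run. A bounded inconsistency suffices for every convex objective that attains its minimum. For Lipschitz objectives, the optimal rate is that of exact MD for about $\sigma R/\eps^2$ iterations, after which progress continues at a logarithmic pace.

These are worst-case statements, and we have not tested the method numerically. The constants are not optimized: the limiting bound $\sqrt{10/J}\,G\eps/\sigma$ falls below the floor $G\eps/\sigma$ of dual averaging only for $J>10$. The backward network must also be accurate at the extrapolated points $w_k$, which its training should take into account.

The lower bounds concern deterministic methods, with the norm as part of the instance and the dimension growing with $K$. They do not exclude faster rates in a fixed dimension or in a particular known norm. In the Euclidean norm, for example, one may discard the learned geometry and use the subgradient method. Our hard backward maps are also not required to be continuous, so regularity of a trained network may permit better rates. Whether the lower bounds extend to randomized methods remains open.

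\end{document}
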